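# How Precisely Can Malicious and Curious Agents Dictate a Noise-Masked Consensus?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In average consensus masked by exponentially decaying Gaussian noise, an agent that is both malicious and curious can learn the average while the protocol runs and then cancel it. This paper asks whether such agents can dictate the final value without raising an alarm. The weights are fixed and symmetric, and the benign initial states have a probability density. Against the threshold detector of Sun and Mo, one attacker reaches any prescribed value exactly, and its alarm probability obeys a bound of the same form as their false alarm bound. Against the best detector with false alarm rate $\alpha\to0$, the attackers reach precision $\alpha^{\gamma^*+o(1)}$ and no better, under a rank condition implied by strong observability. The exponent $\gamma^*$ is the value of a spectral optimization problem, and one detector attains it without knowing the attackers or their target. When all benign agents pool their observations, $\gamma^*$ is explicit on every connected graph. It then tends to $p/(n-p)$, for $p$ attackers among $n$ agents, as the noise decays more slowly. With no rank condition, a single benign agent keeps the exponent finite even if all other agents collude.

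## 1 Introduction

Average consensus lets a network compute the mean of its initial states through local exchanges. Mo and Murray [2] protect these states with Gaussian noise that decays exponentially and sums to zero. Liu, Ren and Mo [3] and Sun and Mo [1] add attack detectors, in order to deal with agents that are both "malicious" and "curious". The detector of [1] compares a residual with an exponentially decreasing threshold. Under strong observability, the absence of alarms gives consensus and a confidence interval for its error.

The analysis in [1] treats the two abilities of the attackers separately. A malicious agent can always shift the result by lying about its initial state [4]. Such a lie is blind, so the result still moves with the benign states. An agent that is also curious may estimate those states and cancel them, so that the network agrees on a value chosen in advance. This would violate the independence of inputs that is required in cryptographic protocols [5]. We ask whether any detector can prevent it.

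Steering a consensus to a chosen value is a known attack. One stubborn agent suffices if nobody checks [6], and Gentz et al. [7] study particular tests against steering in randomized gossip. Trade-offs between privacy noise and detection appear in [8, 9]. The work closest to ours in method is that of Bai, Pasqualetti and Gupta [10], who measure stealth against arbitrary detectors by a Kullback–Leibler rate. We use that idea, Hoeffding's idea of testing an empirical divergence [11], and the principle of physical watermarking [12, 13].

This paper differs from [1] and [10] in three respects.

1. Those papers bound the error that an attack causes. We determine how completely an attack can remove the influence of the benign states.
2. The attackers in [10] are treated through examples and bounds that are shown to be tight for right-invertible systems. Here attackers and monitors each hear only their neighbors, and the bounds match without right invertibility.
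3. One detector is shown to be optimal, in the exponent, against all attacks, including nonlinear and nonstationary ones.

The results are as follows. One attacker dictates the value exactly against the detector of [1] (Theorem 3.1). For benign states with a density and $\alpha\to0$, precision $\alpha^\gamma$ is attainable against every detector when $\gamma<\gamma^*$ (Theorem 4.1). Under a rank condition weaker than that of [1], a covariance test prevents it when $\gamma>\gamma^*$ (Theorem 4.2). Theorem 4.3 computes $\gamma^*$ when all benign agents monitor jointly, or when the monitors hear everything that the attackers hear. Theorem 4.4 gives explicit positive and finite bounds for every configuration.

Section 2 formulates the problem. Section 3 treats the threshold detector and Section 4 treats arbitrary detectors. Section 5 evaluates the exponents on an example, and Section 6 concludes.

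**Notations:** $\bar S$ is a set $S$ of agents together with its neighbors, and set subscripts select entries or columns. $\int$ is the normalized integral over the unit circle. $H^2$ is the space of power series in $\lambda$ with real square-summable coefficients, and $\|Y\|_2^2=\int\|Y\|_F^2$. $\mathcal T_\ell(\mu)$ is the covariance of $\ell$ consecutive samples of a stationary process with spectral measure or density $\mu$. With $\psi(t)=t-1-\ln t$, the divergence between centered Gaussian laws is
$$\mathrm{KL}(\Xi\|\Xi_0)=\tfrac12\operatorname{tr}\psi(\Xi_0^{-1}\Xi)\in[0,\infty].$$
It is convex and lower semicontinuous in $\Xi$. The letter $C$ denotes constants that do not depend on $\alpha$ or on time.

## 2 Problem Formulation

### 2.1 Privacy Preserving Average Consensus

The agents $V=\{1,\dots,n\}$ form a connected undirected graph. The weight matrix $A$ is symmetric, and for $i\ne j$ we have $a_{ij}\neq0$ exactly when $i$ and $j$ are neighbors. As in [1], $A\mathbf 1=\mathbf 1$ and the other $n-1$ eigenvalues lie in $(-1,1)$.

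Fix $0<\varphi<1$ and let $v_i(k)$ be independent standard normal variables. Put $w(0)=v(0)$ and $w(k)=\varphi^kv(k)-\varphi^{k-1}v(k-1)$. The agents broadcast $x^+(k)=x(k)+w(k)$, and
$$x(k+1)=Ax^+(k)+Bu(k).\tag{1}$$
The columns of $B$ are the vectors $e_i$, $i\in\mathcal B$, where $\mathcal B$ is a set of $p$ attackers and $1\le p<n$. The benign agents are $\mathcal H=V\setminus\mathcal B$.

### 2.2 Attack and Detector Models

We assume that $x_{\mathcal H}(0)$, $x_{\mathcal B}(0)$ and $v$ are independent, and that $x_{\mathcal H}(0)$ has a probability density. The attackers have a fixed target $T\in\mathbb R$.

*Attack:* The input $u(k)$ is any measurable function of $x^+_{\bar{\mathcal B}}(0),\dots,x^+_{\bar{\mathcal B}}(k)$ and of the attackers' private data. These data are $x_{\mathcal B}(0)$, $v_{\mathcal B}$ and any additional independent randomness.

*Detector:* A nonempty set $\mathcal M\subseteq\mathcal H$ of monitors observes $y(k)=x^+_{\bar{\mathcal M}}(k)\in\mathbb R^m$. The case $\mathcal M=\{1\}$ is that of [1]. A detector is any randomized alarm rule based on $y$, $x_{\mathcal M}(0)$ and $v_{\mathcal M}$. It has *level* $\alpha$ if, for $u\equiv0$ and every deterministic $x(0)$, the probability that it ever raises an alarm is at most $\alpha$.

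**Definition 2.1 (Steering).** Let $\mathcal E(\epsilon)$ be the event that no alarm is ever raised and the benign states converge to a common value $\xi$ with $|\xi-T|\le\epsilon$. An exponent $\gamma>0$ is

- *attainable* if there are attacks, one for each $\alpha$, such that $\mathbb P[\mathcal E(\alpha^\gamma)]\to1$ as $\alpha\to0$, uniformly over detectors of level $\alpha$;
- *prevented* by a family of detectors of level $\alpha$ if $\mathbb P[\mathcal E(\alpha^\gamma)]\to0$, uniformly over attacks.

Lying about $x_{\mathcal B}(0)$ alone attains no exponent, because $x_{\mathcal H}(0)$ has a density.

## 3 Steering Against the Threshold Detector

### 3.1 Local Information

In this subsection, we describe what a set of agents can compute. Define the *effective input*
$$s(k)=x(0)+\varphi^kv(k)+B\sum_{t<k}u(t).$$
Choosing $u$ amounts to choosing $s_{\mathcal B}(k)$, for $k\ge1$, from the information available at time $k-1$.

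Put $\hat s(k)=\varphi^{-k}s(k)$ and $\hat x(k)=\varphi^{-k}x^+(k)$, with all signals zero at negative times. Let $\lambda$ act as the unit delay, and set
$$\Delta(\lambda)=1-\lambda/\varphi,\qquad L(\lambda)=I-\lambda A/\varphi.$$
Then (1) becomes
$$L\hat x=\Delta\hat s=:g.\tag{2}$$
Let $q=L^{-1}\hat s=\Delta^{-1}\hat x$, using causal inverses. Observing $x_j^+$ up to time $k$ is equivalent to observing $q_j$ up to time $k$. Define
$$\mathcal V_S=\{a\in\mathbb R[\lambda]^{1\times n}:\ aLe_j=0\text{ for all }j\notin\bar S\}.$$
For $a\in\mathcal V_S$, the agents in $S$ can compute $(a\hat s)(k)=(aLq)(k)$ at time $k$.

**Lemma 3.1.** Let $\emptyset\ne S\subsetneq V$ and $i\in S$.

1. $\mathcal V_S$ has a basis of $|\bar S|$ rows of the form $\operatorname{diag}(I_S,\Gamma_S)$, where $\Gamma_S$ has a polynomial right inverse.
2. There is $a\in\mathcal V_S$ of degree less than $n$ with $a(\varphi)=\mathbf 1^\top$, such that $x_i^+(k)\to\xi$ implies $\varphi^k(a\hat s)(k)\to n\xi$.
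3. Almost surely, if $s(k)\to s(\infty)$, then every state converges to $\mathbf 1^\top s(\infty)/n$.

*Proof.* (1) The $n-|\bar S|$ columns $Le_j$, $j\notin\bar S$, are independent over $\mathbb R[\lambda]$ and vanish on $S$. So $\mathcal V_S$ is the direct sum of $\mathbb R[\lambda]^S$ and the kernel of a homomorphism of free modules. Since $\mathbb R[\lambda]$ is a principal ideal domain, this kernel is a free direct summand.

(2) This is the finite-time consensus construction of [14]. Write $\det L=\Delta\chi$, where $\chi(\varphi)\neq0$, and take $a=n\chi(\varphi)^{-1}e_i^\top\operatorname{adj}L$. The row $aL$ is a multiple of $e_i^\top$, so $a\in\mathcal V_S$. Since $\operatorname{adj}(I-A)=\chi(\varphi)\mathbf 1\mathbf 1^\top/n$, we have $a(\varphi)=\mathbf 1^\top$. The limit follows from $a\hat s=n\chi(\varphi)^{-1}\chi\hat x_i$.

(3) By (2), $x^+(k)=Ax^+(k-1)+s(k)-s(k-1)$. Hence $\mathbf 1^\top x^+(k)=\mathbf 1^\top s(k)$. The component of $x^+$ orthogonal to $\mathbf 1$ follows a stable system with vanishing input. Finally, $w(k)\to0$ almost surely. ∎

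### 3.2 Exact Steering

The residual $r(k)$ of [1] is a fixed linear function of $w(t)$ and $u(t)$, $k\le t\le k+n$. An alarm is raised if $\|r(k)\|>c\rho^k$, where $\varphi<\rho<1$. The false alarm bound in [1, Theorem 4.1] is a constant times $\rho^2/(c^2(\rho^2-\varphi^2))$.

**Theorem 3.1 (Exact Steering).** Let every benign agent run this detector. Any single attacker has an attack under which all states converge to $T$ almost surely, and
$$\mathbb P[\text{some alarm}\mid x(0)]\le C\left(1+\left|T-\tfrac1n\mathbf 1^\top x(0)\right|^2\right)\frac{\rho^2}{c^2(\rho^2-\varphi^2)},$$
where $C$ depends only on $A$ and $\varphi$.

*Proof.* Let $i$ be the attacker. Take $a\in\mathcal V_{\{i\}}$ from Lemma 3.1(2) and replace its $i$th entry by zero. For $k\ge n-1$, agent $i$ can compute
$$\sigma(k)=\varphi^k(a\hat s)(k)=\sum_{j\ne i}x_j(0)+\varphi^k(av)(k).$$
It uses $u_i(k)=0$ for $k<n-1$, and afterwards maintains
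$$\sum_{t\le k}u_i(t)=nT-x_i(0)-\sigma(k).$$
Then $s(k)$ converges and $\mathbf 1^\top s(\infty)=nT$, so Lemma 3.1(3) gives the limit.

Given $x(0)$, only $u_i(n-1)$ can have a nonzero mean, and that mean is $nT-\mathbf 1^\top x(0)$. The variances of $u_i(k)$ and $w(k)$ are $O(\varphi^{2k})$. Therefore
$$\mathbb E\big[\|r(k)\|^2\mid x(0)\big]\le C\big(1+|T-\mathbf 1^\top x(0)/n|^2\big)\varphi^{2k}.$$
Apply Markov's inequality and sum over times and agents. ∎

## 4 Security Protection Against Steering Attackers

### 4.1 Attack Detector

The attack above leaves the order of magnitude of the residual unchanged, so we test its correlations. Let $R=[R_{\mathcal H}\ \ R_{\mathcal B}]$ be a basis of $\mathcal V_{\mathcal M}$. By Lemma 3.1, $R(\lambda)$ has rank $m$ for every complex $\lambda$. The monitors compute
$$z=Rg=RL\hat x.$$
Put $d=\deg R+1$. Without attack, $z(k)=(\Delta Rv)(k)$ for $k\ge d$, whatever $x(0)$ is. This is a moving average of order $d$, with spectral density $\Phi_0=|\Delta|^2RR^*\succ0$.

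**Definition 4.1 (Covariance Detector).** For $\ell\ge1$ and $d\le k_1<k_2$, let $Z_k$ stack $z(k),\dots,z(k+\ell-1)$, and put
$$G(\ell,k_1,k_2)=\mathrm{KL}\left(\frac1{k_2-k_1}\sum_{k=k_1}^{k_2-1}Z_kZ_k^\top\ \Bigg\|\ \mathcal T_\ell(\Phi_0)\right).$$
Its threshold is the smallest $\tau\in[0,\infty]$ with $\mathbb P[G>\tau]\le\alpha2^{-\ell}k_2^{-3}$ in the absence of attack. An alarm is raised when some statistic exceeds its threshold.

The detector depends only on $A$, $\varphi$, $\mathcal M$ and $\alpha$. Finitely many of its tests are completed at each time.

**Lemma 4.1.** The covariance detector has level $\alpha$. Moreover, fix $\ell$ and $0<D_0<D_1$, and let $K=\lceil\ln(1/\alpha)/D_0\rceil$. For all small $\alpha$, the absence of alarms implies
$$G(\ell,k_1,k_2)\le D_1(\ell+d)\quad\text{whenever }k_2-k_1\ge K-4K^{3/4}\text{ and }k_1\le k_2/2.\tag{3}$$

*Proof.* The level is at most $\alpha\sum_{\ell\ge1}2^{-\ell}\sum_{k_2\ge2}k_2^{-2}<\alpha$.

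Split $[k_1,k_2)$ into residue classes modulo $\ell+d$. Without attack, the vectors $Z_k$ in one class are independent and identically distributed. By convexity, $G$ is at most the largest of the statistics computed on single classes. The Cramér rate function of a Gaussian sample covariance is $\mathrm{KL}(\cdot\|\mathcal T_\ell(\Phi_0))$. Cramér's upper bound for closed sets [15] thus gives, uniformly in $k_1$,
$$\mathbb P[G\ge D_1(\ell+d)]\le e^{-(D_1-o(1))(k_2-k_1)}\quad\text{as }k_2-k_1\to\infty.$$
Since $\alpha\ge e^{-D_0K}$, the right side is at most $\alpha2^{-\ell}k_2^{-3}$ on the range in (3), once $K$ is large. ∎

### 4.2 The Cost of Steering

Let $\mathcal K$ be the set of rows $f\in H^2$, indexed by $\mathcal H$, such that
$$f(0)=0,\qquad f\,(Le_j)_{\mathcal H}=0\quad\text{for all }j\notin\bar{\mathcal B}.$$
If $f\in\mathcal K$ is a polynomial, the attackers can compute $(f\hat s_{\mathcal H})(k)$ at time $k-1$. Let $a'\in\mathcal V_{\mathcal B}$ be given by Lemma 3.1(2), and put
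$$b=\lambda a'_{\mathcal H}/\varphi,\qquad\text{so that }b\in\mathcal K\text{ and }b(\varphi)=\mathbf 1^\top.\tag{4}$$

**Definition 4.2 (Steering Cost).** A pair $(F,N)$ is *admissible* if $F$ consists of $p$ rows in $\mathcal K$, $N$ is the spectral density of a real $p$-dimensional process, and
$$\mathbf 1^\top F(\varphi)=-\mathbf 1^\top.\tag{5}$$
Define
$$\Sigma=\begin{bmatrix}I&F^*\\F&FF^*+N\end{bmatrix},\qquad J(F,N)=\frac12\int\operatorname{tr}\psi\big((RR^*)^{-1}R\Sigma R^*\big),$$
$$D^*=\inf_{(F,N)\text{ admissible}}J(F,N),\qquad\gamma^*=\frac{\ln(1/\varphi)}{D^*}.\tag{6}$$

Here $F$ is the attackers' feedback, $N$ is the spectrum of their own noise, and (5) says that the feedback cancels the benign states. The pair $(-\mathbf 1b/p,I)$ shows that $D^*<\infty$. Theorem 4.4 will show that $D^*>0$.

We need two lemmas. The first is the classical formula for the Gaussian divergence rate.

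**Lemma 4.2.** Let $\Phi_1\succ0$ be a matrix trigonometric polynomial. Let $\mu$ be a spectral measure with absolutely continuous density $\Phi$ and singular part $\mu_s$. Then
$$\lim_{\ell\to\infty}\frac1\ell\mathrm{KL}\big(\mathcal T_\ell(\mu)\|\mathcal T_\ell(\Phi_1)\big)=\frac12\int\operatorname{tr}\psi(\Phi_1^{-1}\Phi)+\frac12\int\operatorname{tr}(\Phi_1^{-1}d\mu_s).$$

*Proof.* The matrix Szegő theorem [16] gives $\ell^{-1}\ln\det\mathcal T_\ell(\mu)\to\int\ln\det\Phi\in[-\infty,\infty)$, and likewise for $\Phi_1$. For the trace term, every Hermitian trigonometric polynomial $\Psi$ satisfies
$$2\mathcal T_\ell(\Psi)-\mathcal T_\ell(\Psi)\mathcal T_\ell(\Phi_1)\mathcal T_\ell(\Psi)\preceq\mathcal T_\ell(\Phi_1)^{-1}\preceq\mathcal T_\ell(\Phi_1^{-1}).$$
The left side differs from $\mathcal T_\ell(2\Psi-\Psi\Phi_1\Psi)$ in boundedly many bounded entries. Take traces against $\mathcal T_\ell(\mu)/\ell$, apply Fejér's theorem, and let $\Psi\to\Phi_1^{-1}$ uniformly. The trace term tends to $\int\operatorname{tr}(\Phi_1^{-1}d\mu)$. ∎

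**Lemma 4.3.** The infimum in (6) may be restricted to polynomials $F$ and positive definite trigonometric polynomials $N$.

*Proof.* Replacing $N$ by $N+\delta I$ raises $J$ by at most $p\delta/2$, so assume $N\succeq\delta I$. Let $\Gamma=\Gamma_{\mathcal B}$, with polynomial right inverse $\Gamma^\sharp$. Near $\lambda=0$, the rows of $F(\lambda)$ lie in the row space of $\Gamma(\lambda)$. Hence $F=X\Gamma$ with $X=F\Gamma^\sharp\in H^2$.

Choose polynomials $X_j\to X$ in $H^2$ with $X_j(0)=0$ and $X_j(\varphi)=X(\varphi)$. Let $F_j=X_j\Gamma$, and let $N_j\succeq\delta I$ be the Fejér means of $N$. These pairs are admissible and $\Sigma_j\to\Sigma$ in $L^1$, so the trace term of $J$ converges. Also
$$-\ln\det\big((RR^*)^{-1}R\Sigma_jR^*\big)\le m\ln\|\Sigma_j^{-1}\|\le C(1+\|F_j\|^2),$$
and the last expression converges in $L^1$. Fatou's lemma along an almost everywhere convergent subsequence gives $\limsup J(F_j,N_j)\le J(F,N)$. ∎

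### 4.3 An Attack Against Every Detector

**Theorem 4.1 (Attainable Precision).** For all $\mathcal B$ and $\mathcal M$, every $\gamma<\gamma^*$ is attainable.

*Proof.* By dominated convergence, it suffices to treat a fixed $x(0)$ with an attack that does not use $x_{\mathcal H}(0)$. Choose $(F,N)$ as in Lemma 4.3 and $D_1$ with
$$J:=J(F,N)<D_1<\ln(1/\varphi)/\gamma.$$
Let $K=\lfloor\ln(1/\alpha)/D_1\rfloor$. Then $\alpha\le e^{-D_1K}$ and $\varphi^K=o(\alpha^\gamma)$.

(1) *The attack.* Let $\zeta$ be a private stationary Gaussian process with spectral density $N$. Put $d_F=\deg F\ge1$ and $\omega=Fv_{\mathcal H}+\zeta$. Define $x^\circ$ by
$$x^\circ_{\mathcal H}=x_{\mathcal H}(0),\qquad x^\circ_{\mathcal B}=\tfrac{nT}p\mathbf 1+F(\varphi)x_{\mathcal H}(0).$$
By (5), $\mathbf 1^\top x^\circ=nT$. For $k\ge d_F$, the attackers can compute at time $k-1$ the vector
$$t(k)=\tfrac{nT}p\mathbf 1+\varphi^k(F\hat s_{\mathcal H}+\zeta)(k)=x^\circ_{\mathcal B}+\varphi^k\omega(k).$$
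They choose
$$s_{\mathcal B}(k)=\begin{cases}x_{\mathcal B}(0)+\varphi^kv_{\mathcal B}(k),&k<d_F,\\ t(k),&d_F\le k<K,\\ t(K)+\varphi^kv_{\mathcal B}(k),&k\ge K.\end{cases}$$
Then $s(\infty)=x^\circ+\varphi^KB\omega(K)$, and the consensus value is $T+\varphi^K\mathbf 1^\top\omega(K)/n$. It lies within $\alpha^\gamma$ of $T$ with probability tending to one.

(2) *A comparison run.* Consider a run without attack that starts from $x^\circ+\varphi^KB\omega(K)$, where now $\omega(K)$ is an independent standard normal vector. Its alarm probability is at most $\alpha$. In both runs, define $X\in\mathbb R^{nK+p}$ by stacking
$$X(k)=\varphi^{-k}(s(k)-s(\infty))\quad(k<K)\qquad\text{and}\qquad\omega(K).$$
The vectors $s(0),\dots,s(K-1),s(\infty)$ are the same affine functions of $X$ in both runs. For $k\ge K$, both have $s(k)=s(\infty)+\varphi^kv(k)$, with noise independent of $X$.

In the comparison run, $X$ is standard normal. Under attack it is Gaussian with bounded mean. Its centered part is obtained from $v_{\mathcal H}$, $\zeta$ and the first $d_F$ values of $v_{\mathcal B}$ by two shears: adding $Fv_{\mathcal H}$, and subtracting $\varphi^{K-k}\omega(K)$. These maps and their inverses are bounded uniformly in $K$. So the covariance of $X$ has spectrum in $[1/C,C]$. It differs from $\operatorname{diag}(\mathcal T_K(\Sigma),I)$ by a matrix of bounded rank.

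(3) *The divergence.* The monitors' data are determined by the later noise together with
$$q_{\bar{\mathcal M}}(0),\dots,q_{\bar{\mathcal M}}(K-1),\qquad q(K-1),\qquad\omega(K).$$
This list is equivalent to the projection of $X$ onto a subspace $W$ of dimension at most $mK+n+p$. The subspace contains the $m(K-\deg R)$ independent functionals $(RX)(k)$, $\deg R\le k<K$.

Consider symmetric matrices with spectrum in $[1/C,C]$. By eigenvalue interlacing, a perturbation of bounded rank, or a compression of bounded codimension, changes $\operatorname{tr}\psi$ by $O(1)$. Let $\Lambda$ be the log-likelihood ratio of the projection onto $W$, for the attack against the comparison run. Under attack, Lemma 4.2 gives
$$\mathbb E\Lambda=\mathrm{KL}\big(\mathcal T_{K-\deg R}(R\Sigma R^*)\,\|\,\mathcal T_{K-\deg R}(RR^*)\big)+O(1)=KJ+o(K).$$
Also $\operatorname{Var}\Lambda=O(K)$, since in an eigenbasis $\Lambda$ is a sum of $O(K)$ independent terms of bounded variance. Take $J<D'<D_1$. For every detector of level $\alpha$,
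$$\mathbb P[\text{alarm}]\le\mathbb P[\Lambda>KD']+e^{KD'}\alpha\to0.\qquad∎$$

### 4.4 Detectability

In this subsection, we show that no attack does better, under the following condition.

**(Z)** The rank of $R_{\mathcal B}(\lambda)$ is the same for all complex $\lambda\neq0$.

**Lemma 4.4.** Condition (Z) holds in each of the following cases:

1. the noise-free system (1) with output $x_{\bar{\mathcal M}}$ is strongly observable, that is, zero output forces $x(0)=0$ whatever the input;
2. $\mathcal M=\mathcal H$;
3. $\bar{\mathcal B}\subseteq\bar{\mathcal M}$.

For $\mathcal M=\{1\}$, case 1 is the rank condition of [1, Theorem 4.2].

*Proof.* (1) Let $\lambda\ne0$, and suppose $L(\lambda)\eta=B\beta$ with $\eta_{\bar{\mathcal M}}=0$. The real and imaginary parts of $(\varphi/\lambda)^k\eta$ are trajectories with zero output, so $\eta=0$ and $\beta=0$. Hence the $n-m$ columns $L(\lambda)e_j$, $j\notin\bar{\mathcal M}$, are independent and span $\ker R(\lambda)$. This kernel meets the range of $B$ only in zero, so $R_{\mathcal B}(\lambda)$ has rank $p$.

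(2) We may take $R=\operatorname{diag}(I,\Gamma_{\mathcal H})$, and $\Gamma_{\mathcal H}$ has full row rank everywhere.

(3) Here $e_i^\top\in\mathcal V_{\mathcal B}\subseteq\mathcal V_{\mathcal M}$ for $i\in\mathcal B$. So we may take $R=\operatorname{diag}(R',I_p)$. ∎

The next lemma limits the correlations that attackers can create. Suppose $x_{\mathcal H}(0)$ is standard normal, and let $\mathcal L$ be the Gaussian space spanned by $x_{\mathcal H}(0)$ and $v_{\mathcal H}$. Let $q^0$ be $L^{-1}$ applied to $\hat s_{\mathcal H}$ extended by zeros. Let $\mathcal L_k\subset\mathcal L$ be the span of $q^0_j(t)$ for $j\in\bar{\mathcal B}$ and $t<k$. Let $\mathcal F_k$ be generated by $\mathcal L_k$ and the private data.

Call a sequence $f$ *predictable* if $f(k)$ is $\mathcal F_k$-measurable. By linearity and induction, everything the attackers know at time $k-1$ is $\mathcal F_k$-measurable. In particular, $\hat s_{\mathcal B}$ is predictable.

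**Lemma 4.5.** Let $f$ be scalar and predictable, and let $I\subseteq\{0,\dots,K\}$. For $k\in I$, let $\theta(k)\in\mathcal L$ be orthogonal to $\mathcal L_k$. Suppose the covariance matrix of $(\theta(k))_{k\in I}$ has norm at most $C$. Then
$$\mathbb P\left[\Big|\sum_{k\in I}f(k)\theta(k)\Big|>K^{2/3},\ \sum_{k\in I}f(k)^2\le CK\right]\le2e^{-K^{1/3}/(2C^2)}.$$

*Proof.* Let $\theta_t(k)$ be the projection of $\theta(k)$ onto $\mathcal L_{t+1}\ominus\mathcal L_t$ for $t<K$, and onto $\mathcal L_K^\perp$ for $t=K$. It vanishes for $t<k$. The sum therefore equals $\sum_{t\le K}M_t$, where
$$M_t=\sum_{k\in I,\,k\le t}f(k)\theta_t(k).$$
Given $\mathcal F_t$, the variable $M_t$ is centered Gaussian, say with variance $\sigma_t^2$. For $t<K$ it is $\mathcal F_{t+1}$-measurable. Moreover,
$$\sum_t\sigma_t^2=f^\top\operatorname{Cov}(\theta)f\le C\sum_{k\in I}f(k)^2.$$
For each real $\beta$, the variable $\exp(\beta\sum M_t-\beta^2\sum\sigma_t^2/2)$ has mean one. Apply Markov's inequality with $\beta=\pm K^{-1/3}/C^2$. ∎

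**Theorem 4.2 (Optimality of the Covariance Detector).** Under (Z), the covariance detector prevents every $\gamma>\gamma^*$.

*Proof.* The law of $x_{\mathcal H}(0)$ is absolutely continuous with respect to the standard normal law. Events whose probabilities tend to zero uniformly under the latter also do so under the former. We may therefore assume that $x_{\mathcal H}(0)$ is standard normal.

Let $D_0=\ln(1/\varphi)/\gamma$, choose $D_0<D_1<D^*$, and take $K$ as in Lemma 4.1. Then $\alpha^\gamma\le\varphi^{K-1}$. Suppose that, along a sequence $\alpha\to0$, some attacks keep the probability of $\mathcal E=\mathcal E(\alpha^\gamma)$ bounded away from zero. We construct an admissible pair of cost at most $D_1$, which is a contradiction. No constant below depends on the attack.

(1) *Two predictable signals.* By (Z), the nonzero entries of the Smith form of $R_{\mathcal B}$ are powers of $\lambda$. Hence there are polynomial matrices $E,Q$ and an integer $d_1\ge0$ with
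$$R_{\mathcal B}E=R_{\mathcal B},\qquad QR_{\mathcal B}=\lambda^{d_1}E.$$
In Smith coordinates, $E$ is the projection onto the nonzero columns. The signal $g'=Eg_{\mathcal B}$ is predictable, and
$$z=R_{\mathcal H}g_{\mathcal H}+R_{\mathcal B}g',\qquad\lambda^{d_1}g'=Q(z-R_{\mathcal H}g_{\mathcal H}).\tag{7}$$

Take $a\in\mathcal V_{\mathcal M}$ from Lemma 3.1(2) and $b$ from (4). Define the predictable signal
$$h(k)=(b\hat s_{\mathcal H}+a_{\mathcal B}\hat s_{\mathcal B})(k)-\varphi^{-k}nT.$$
Since $a$ is a polynomial combination of the rows of $R$, we have $a_{\mathcal B}E=a_{\mathcal B}$. At times $k\ge1$,
$$g_{\mathcal H}=\Delta v_{\mathcal H},\qquad\Delta h=bg_{\mathcal H}+a_{\mathcal B}g'.\tag{8}$$

(2) *Energy bound.* Work on $\mathcal E$, and assume $\sum_{k\le2K}\|v_{\mathcal H}(k)\|^2\le CK$. The latter has probability tending to one. Use (3) with $\ell=1$ and $k_1=d$, together with $\psi(t)\ge t/2-1$. This gives
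$$\sum_{k=d}^{k'}\|z(k)\|^2\le Ck'\qquad\text{for all }k'\ge K.\tag{9}$$

Let $\eta(k)=(a\hat s)(k)-\varphi^{-k}nT$. Then $\Delta\eta=ag$ at positive times, and $\varphi^k\eta(k)\to n(\xi-T)$ by Lemma 3.1(2). Thus
$$\eta(k)=\varphi^{-k}n(\xi-T)-\sum_{j\ge1}\varphi^j(ag)(k+j).$$
The first term is bounded for $k\le K$, and $ag$ is a polynomial filter of $z$. Let $k_0$ be a sufficiently large constant. By (9) and Minkowski's inequality, the Euclidean norm of $\eta$ on $[k_0,K]$ is at most
$$C\sqrt K+C\sum_{j\ge1}\varphi^j\sqrt{K+j}=O(\sqrt K).$$
The polynomial $a_{\mathcal H}-b$ vanishes at $\varphi$, so it is divisible by $\Delta$. Hence $\eta-h$ is a polynomial filter of $g_{\mathcal H}$. Together with (7), this shows that $Y=(v_{\mathcal H},g',h)$ satisfies
$$\sum_{k=k_0}^K\|Y(k)\|^2\le CK.\tag{10}$$

(3) *Orthogonality.* Each of the following sequences satisfies $\theta(k)\perp\mathcal L_k$ and has a covariance matrix of bounded norm:

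- (a) $\theta(k)=v_i(k+j)$, for $i\in\mathcal H$ and $j\ge0$;
- (b) $\theta(k)=v_i(k-j)-\varphi^{-1}e_i^\top Av(k-j+1)$, for $i\notin\bar{\mathcal B}$ and $k\ge j\ge1$;
- (c) $\theta(k)=\sum_{j=1}^k\varphi^jv_i(k-j)-\varphi^kx_i(0)$, for $i\in\mathcal H$.

In (a) and (c), $\theta(k)$ is uncorrelated with $\hat s_{\mathcal H}(t)=\varphi^{-t}x_{\mathcal H}(0)+v_{\mathcal H}(t)$ for every $t<k$. In (b), only benign noise appears. The covariance of the signal $\hat s_{\mathcal H}$ with $\theta(k)$ is $L$ applied to a unit impulse at agent $i$ and time $k-j$. So the covariance of $q^0$ with $\theta(k)$ is that impulse, which vanishes on $\bar{\mathcal B}$.

Fix one such $\theta$ and a component $f$ of $(g',h)$. Apply Lemma 4.5 and a union bound over intervals. Outside an event of vanishing probability, (10) implies
$$\Big|\sum_{k\in I}f(k)\theta(k)\Big|\le K^{2/3}\quad\text{for all intervals }I\subseteq[\sqrt K,K].\tag{11}$$
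For each fixed $j\ge0$, Doob's inequality gives the same bound, with probability tending to one, for interval sums of $v_{\mathcal H}(k)v_{\mathcal H}(k-j)^\top-\delta_{j0}I$. Also $\|x_{\mathcal H}(0)\|\le K$ with probability tending to one.

These are countably many conditions. We can therefore choose one outcome in $\mathcal E$ for each $K$ so that each condition holds for all large $K$. From now on, all sequences refer to these outcomes.

(4) *A stationary limit.* By (10) and averaging, there are
$$k_1\in[K^{3/4},2K^{3/4}],\qquad k_2\in[K-2K^{3/4},K-K^{3/4}]$$
such that the energy of $Y$ within distance $K^{1/4}$ of either point is $O(\sqrt K)$. Pass to a subsequence along which
$$\frac1{k_2-k_1}\sum_{k=k_1}^{k_2-1}Y(k)Y(k-j)^\top$$
converges for every $j\in\mathbb Z$. By the choice of endpoints, a fixed shift of the summation range does not change these limits. They thus form a positive semidefinite sequence, which is the covariance sequence of a stationary Gaussian process $(\bar v,\bar g,\bar h)$.

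For the same reason, fixed polynomial filters commute with this limit. In particular, (8) holds for the limit process, and the sample covariances of $z$ converge to the covariances of
$$\bar z=R_{\mathcal H}\Delta\bar v+R_{\mathcal B}\bar g.$$
The process $\bar v$ is standard white noise.

(5) *The limit is admissible.* For a component $\bar f$ of $(\bar g,\bar h)$, put $c_j=\mathbb E[\bar f(k)\bar v(k-j)^\top]$. These rows are square summable by Bessel's inequality. Let $C_f(\lambda)=\sum_jc_j\lambda^j$. We pass to the limit in (11).

- Case (a) gives $c_j=0$ for $j\le0$.
- Case (b) gives $C_f(Le_i)_{\mathcal H}=0$ for $i\notin\bar{\mathcal B}$. Hence $C_f\in\mathcal K$.
- Case (c) gives $C_f(\varphi)=0$. The limit passes through the sum over $j$ because Cauchy–Schwarz bounds the empirical covariances uniformly in $j$.

Thus $F=C_g/\Delta$ has rows in $\mathcal K$, where $C_g$ stacks the rows belonging to $\bar g$. By (8), $C_h=b+a_{\mathcal B}F$. At $\lambda=\varphi$ this reads $0=\mathbf 1^\top+\mathbf 1^\top F(\varphi)$, which is (5).

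The process $\bar g-C_g\bar v$ is independent of $\bar v$. Write the density of the absolutely continuous part of its spectrum as $|\Delta|^2N$. Then $(F,N)$ is admissible. The spectral measure $\mu$ of $\bar z$ has absolutely continuous density $|\Delta|^2R\Sigma R^*$. By (3) and lower semicontinuity,
$$\mathrm{KL}\big(\mathcal T_\ell(\mu)\|\mathcal T_\ell(\Phi_0)\big)\le D_1(\ell+d)\quad\text{for every }\ell.$$
Lemma 4.2 now gives $J(F,N)\le D_1<D^*$, a contradiction. ∎

### 4.5 The Exponent in Closed Form

For $\emptyset\ne S\subsetneq V$, let $S^\circ$ be the agents of $S$ with no neighbor outside $S$, and let $\partial S=S\setminus S^\circ$. Put
$$\mathsf A=A_{S^\circ S^\circ}/\varphi,\qquad\mathsf C=A_{\partial S,S^\circ}/\varphi.$$
Since the columns of $A$ sum to one,
$$\mathbf 1^\top\mathsf C+\mathbf 1^\top\mathsf A=\mathbf 1^\top/\varphi.\tag{12}$$

If $(\mathsf A,\mathsf C)$ is not observable, we reset the symmetric matrix $\mathsf A$ to zero on the unobservable subspace. This makes the pair detectable and preserves $\mathsf C(I-\lambda\mathsf A)^{-1}$. It also preserves (12), because an unobservable eigenvector extends by zeros to an eigenvector of $A$, which is orthogonal to $\mathbf 1$.

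**Definition 4.3 (Effective Size).** Let $P$ be the stabilizing solution of
$$P=\mathsf AP\mathsf A^\top+I-\mathsf AP\mathsf C^\top(I+\mathsf CP\mathsf C^\top)^{-1}\mathsf CP\mathsf A^\top.$$
The effective size of $S$ is
$$\nu(S)=|S|+(\varphi^{-2}-1)\,\mathbf 1^\top P\mathbf 1,$$
with $\nu(S)=|S|$ when $S^\circ$ is empty.

**Lemma 4.6.** There is a $|\partial S|\times|S|$ matrix $U_S(\lambda)$, analytic on the closed unit disc and with a constant right inverse, such that:

1. $U_SU_S^*=I$ on the unit circle;
2. an $H^2$ row $f$ satisfies $f(Le_j)_S=0$ for all $j\in S^\circ$ exactly when $f\in H^2U_S$;
3. $\mathbf 1^\top=\beta_SU_S(\varphi)$ for a row $\beta_S$ with $\|\beta_S\|^2=\nu(S)$.

*Proof.* If $S^\circ=\emptyset$, take $U_S=I$. Otherwise put $\Omega=I+\mathsf CP\mathsf C^\top$, $\mathsf K=\mathsf AP\mathsf C^\top\Omega^{-1}$ and $\mathsf A_c=\mathsf A-\mathsf K\mathsf C$. Define
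$$U_S=\Omega^{-1/2}\big[\,I-\lambda\mathsf C(I-\lambda\mathsf A_c)^{-1}\mathsf K,\ \ \lambda\mathsf C(I-\lambda\mathsf A_c)^{-1}\big].$$
This is the stable map from measurement and process noise to the normalized innovations of the steady-state Kalman filter. These innovations are white [17], which gives (1). A right inverse is $U^\sharp=\begin{bmatrix}I\\\mathsf K\end{bmatrix}\Omega^{1/2}$.

Near $\lambda=0$, the matrix $U_S$ equals its invertible first block times $[I,\ \lambda\mathsf C(I-\lambda\mathsf A)^{-1}]$. The rows of the latter span the left kernel in (2). So a row $f$ lies in that kernel exactly when $f=fU^\sharp U_S$, which proves (2).

Apply this identity to $a_S$, where $a\in\mathcal V_{V\setminus S}$ comes from Lemma 3.1(2). At $\lambda=\varphi$ it gives $\mathbf 1^\top=\beta_SU_S(\varphi)$, with $\beta_S=(\mathbf 1^\top+\mathbf 1^\top\mathsf K)\Omega^{1/2}$. The Riccati equation says $\mathsf K\Omega\mathsf K^\top=\mathsf AP\mathsf A^\top+I-P$, so
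$$\|\beta_S\|^2=|S|+(\mathbf 1^\top\mathsf C+\mathbf 1^\top\mathsf A)P(\mathbf 1^\top\mathsf C+\mathbf 1^\top\mathsf A)^\top-\mathbf 1^\top P\mathbf 1.$$
By (12), this equals $\nu(S)$. ∎

**Theorem 4.3 (Explicit Exponent).** Suppose $\mathcal M=\mathcal H$ or $\bar{\mathcal B}\subseteq\bar{\mathcal M}$. Then the threshold between attainable and prevented exponents is
$$\boxed{\ \gamma^*=\kappa(\varphi)\,\frac{\nu(\mathcal B)}{\nu(\mathcal H)},\qquad\kappa(\varphi)=\frac{\varphi^2\ln\varphi^{-2}}{1-\varphi^2}.\ }$$
As $\varphi\to1$, it tends to $p/(n-p)$.

*Proof.* Condition (Z) holds by Lemma 4.4, so it remains to compute $D^*$. The cost $J$ depends on $R$ only through its row space on the unit circle.

Let $\mathcal M=\mathcal H$. By Lemma 4.6 we may replace $R$ by $\operatorname{diag}(I,U_{\mathcal B})$. Taking a Schur complement gives
$$2J=\|U_{\mathcal B}F\|_2^2+\int\operatorname{tr}\psi(U_{\mathcal B}NU_{\mathcal B}^*),\tag{13}$$
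so $N=I$ is optimal. By Lemma 4.6(2), $F=\lambda XU_{\mathcal H}$ with $X\in H^2$. The matrix $Y=U_{\mathcal B}X$ ranges over all $H^2$ matrices of its size, and $\|U_{\mathcal B}F\|_2=\|Y\|_2$. Constraint (5) becomes
$$\varphi\,\beta_{\mathcal B}Y(\varphi)=-\beta_{\mathcal H}.$$
By Cauchy–Schwarz,
$$\|Y\|_2^2\ge(1-\varphi^2)\|Y(\varphi)\|_F^2\ge\frac{1-\varphi^2}{\varphi^2}\,\frac{\nu(\mathcal H)}{\nu(\mathcal B)}.$$
Equality holds for
$$Y(\lambda)=-\frac{1-\varphi^2}{1-\varphi\lambda}\,\frac{\beta_{\mathcal B}^\top\beta_{\mathcal H}}{\varphi\,\nu(\mathcal B)}.$$
This gives the formula.

Now let $\bar{\mathcal B}\subseteq\bar{\mathcal M}$. Every attacker has a monitor as a neighbor, so $U_{\mathcal B}=I$. We may take $R=\operatorname{diag}(R',I_p)$. The rows of $F$ lie in the row space of $R'$, because $\mathcal V_{\mathcal B}\subseteq\mathcal V_{\mathcal M}$. The Schur complement again gives (13), and the rest is unchanged.

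Finally, $\|A_{S^\circ S^\circ}\|<1$, since only multiples of $\mathbf 1$ satisfy $\|Ax\|=\|x\|$. From $P\preceq\mathsf AP\mathsf A^\top+I$ it follows that $P$ stays bounded as $\varphi\to1$. Hence $\nu(S)\to|S|$, while $\kappa(\varphi)\to1$. ∎

**Theorem 4.4 (Arbitrary Monitors and Attackers).** For all $\mathcal M$ and $\mathcal B$, without assuming (Z):

1. every $\gamma<\kappa(\varphi)\,\nu(\mathcal B)/\nu(\mathcal H)$ is attainable;
2. the covariance detector prevents every $\gamma>\kappa(\varphi)\,\nu(V\setminus\mathcal M)/\nu(\mathcal M)$.

In particular $D^*>0$. Agent 1 alone prevents every $\gamma>\kappa(\varphi)\nu(V\setminus\{1\})$, and this is sharp when all other agents collude.

*Proof.* A detector for $\mathcal M$ is also a detector for $\mathcal H$, so Theorem 4.3 gives (1).

For (2), reduce to standard normal $x_{\mathcal H}(0)$ as in Theorem 4.2. The agents of $\mathcal H\setminus\mathcal M$ can then be counted as attackers with zero input, their initial states and noise being private data. Apply Theorems 4.2 and 4.3 with benign set $\mathcal M$.

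No exponent is both attainable and prevented. So (2) and Theorem 4.1 give $\gamma^*<\infty$. ∎

**Remark 4.1.** This protection comes from the privacy noise. Suppose $v\equiv0$, $\mathcal B=V\setminus\{1\}$, and some attacker $j$ is not a neighbor of agent 1. After hearing $x_1(0)$, the attackers compute $\delta=nT-\mathbf 1^\top x(0)$ and inject $Bu(0)=\delta Ae_j$. Agent 1 then sees exactly the honest run from $x(0)+\delta e_j$, whose limit is $T$. With noise, (5) forces attackers that cancel $x_1(0)$ to echo $v_1$. The mask therefore acts as a watermark in the sense of [12, 13].

## 5 Numerical Examples

Consider the four-agent cycle of [1], with
$$A=\begin{bmatrix}0.136&0.461&0&0.403\\0.461&0.153&0.386&0\\0&0.386&0.278&0.336\\0.403&0&0.336&0.261\end{bmatrix}.$$
We evaluate Theorem 4.3 in two cases. In Case I, agent 3 attacks and the other three monitor jointly. In Case II, agent 1 monitors and the other three collude. Each set of three agents has one interior agent, so the Riccati equations are scalar.

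| $\varphi$ | $\nu(\{1,2,4\})$ | $\gamma^*$, Case I | $\nu(\{2,3,4\})$ | $\gamma^*$, Case II |
|---|---|---|---|---|
| 0.2 | 28.07 | 0.0048 | 33.32 | 4.47 |
| 0.5 | 6.09 | 0.076 | 6.49 | 3.00 |
| 0.7 | 4.06 | 0.169 | 4.16 | 2.85 |
| 0.9 | 3.24 | 0.277 | 3.25 | 2.92 |
| $\to1$ | 3 | 1/3 | 3 | 3 |

Among these values, fast decay is best in Case I and worst in Case II. The difference is that in Case II the coalition has an interior agent, which inflates its effective size when $\varphi$ is small.

The experiment in [1] has $\varphi=0.2$, $\mathcal M=\{1\}$ and $\mathcal B=\{3\}$, and it is strongly observable. By Theorem 3.1, agent 3 can steer exactly under the threshold detector, with an alarm probability that vanishes as $c\to\infty$. Under the covariance detector its exponent is given by (6), and Theorem 4.4 places it between $0.0047$ and $4.47$.

## 6 Conclusion

Agents that are both malicious and curious can cancel the benign inputs of a noise-masked consensus, and the threshold detector of [1] lets them do so exactly. For benign states with a density, no detector prevents steering to a precision polynomial in the false alarm rate. A covariance test holds the attackers to polynomial precision on every connected graph, and it achieves the optimal exponent under (Z).

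The exponent results are asymptotic in $\alpha$ for a fixed network. When (Z) fails, we have only bounds on the exponent, and its exact value remains open.
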